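\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cJ{{\cal J}}
\def\cD{{\cal D}}
\def\cG{{\cal G}}
\def\KL{{\rm KL}}
\def\vol{{\rm vol}}
\def\Prox{{\rm Prox}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Limits of second order sparsity: a communication lower bound
for Lasso problems with 4-sparse solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semismooth Newton augmented Lagrangian method {\sc Ssnal} of Li, Sun and Toh
owes its cheap iterations to second order sparsity. For a Lasso problem with an
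$m\times n$ design, a Newton step sweeps over the columns and then works with
only $r$ of them, and one expects $r\ll m$ when the solution is sparse. We show
that sparsity of the solution cannot guarantee both few steps and few active
columns. For $n\ge m^{2+\epsilon}$, we construct problems with $O(\log m)$-bit
integer data whose solution is unique, is strictly complementary and has four
nonzero entries. When the columns are divided among four machines, every
randomized method that uses $p$ rounds and $C$ bits of communication needs
$pC=\Omega(m^2)$ to bring the objective within a prescribed constant factor of
its minimum. In particular, {\sc Ssnal} in $w$-bit arithmetic needs
$p^2r=\Omega(m/w)$ on these problems, where $p$ counts all its steps and line
search trials and $r$ is the largest size of an active set. Clarkson's sampling
method solves every problem with a 4-sparse solution in $O(\log n)$ rounds with
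$O(m\log^2n)$ columns in expectation. Thus, for such $n$ polynomial in $m$, the
number of columns needed in polylogarithmically many rounds is $m$, up to
logarithmic factors.
\end{abstract}

\section{Introduction}
This paper studies how much the sparsity of a solution can help in solving the
Lasso problem
\begin{equation}\label{eq:lasso}
 f^*:=\min_{x\in\R^n}\Big\{f(x):=\frac12\norm{Ax-b}^2+\lambda\norm{x}_1\Big\},
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$, $\lambda>0$, and the number $n$ of
features is much larger than the number $m$ of samples.

Li, Sun and Toh \cite{LST} solve \eqref{eq:lasso} by an augmented Lagrangian
method for its dual, called {\sc Ssnal}. Up to an additive constant and the sign
of $y$, the subproblem with multiplier $\tilde x$ and penalty $\sigma$ is to
minimize
\begin{equation}\label{eq:psi}
 \psi(y)=\frac12\norm{y}^2-\inprod{b}{y}
 +\frac1{2\sigma}\norm{\Prox_{\sigma\lambda\norm{\cdot}_1}(\tilde x+\sigma A^Ty)}^2 .
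\end{equation}
Its semismooth Newton system is
\begin{equation}\label{eq:newton}
 (I_m+\sigma A_{\cJ}A_{\cJ}^T)\,\Delta y=-\nabla\psi(y),\qquad
 \cJ=\{j\mid |(\tilde x+\sigma A^Ty)_j|>\sigma\lambda\}.
\end{equation}
Only $r=|\cJ|$ columns occur in \eqref{eq:newton}. This is the \emph{second order
sparsity} of \cite[Section 3.3]{LST}. Once a sweep over the columns has found
$\cJ$, the system can be solved in $O(r^2(m+r))$ operations, which is very little
if $r\ll m$. The convergence rates in \cite{LST} are proved, but the smallness of
$r$ for sparse solutions rests on an informal argument and on experiments.
Working set methods \cite{JG,MGS} and adaptive sieving \cite{YLST} rely on the
same expectation. It is natural to ask whether a better penalty rule, line search
or screening test would turn it into a theorem. If the solution has $s$ nonzero
entries, can both $r$ and the number of sweeps be bounded by a polynomial in $s$
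and in the logarithms of the other parameters?

We prove that the answer is no, already for $s=4$. To cover all such
modifications at once, we divide the columns among four machines, allow unlimited
computation on each machine, and count the rounds $p$ and the bits $C$ of
communication. A sweep takes a bounded number of rounds, and an active column
costs $m$ words. For $n\ge m^{2+\epsilon}$ we construct problems with a unique,
strictly complementary, 4-sparse solution on which
\begin{equation}\label{eq:tradeoff}
 pC=\Omega(m^2)
\end{equation}
is necessary even to reach $f(x)\le\alpha f^*$, where $\alpha$ is any constant
fixed in advance. With words of polylogarithmic length, a method whose active
sets have at most $m^{1-\eta}$ columns therefore needs $m^{\eta/2-o(1)}$ steps.
In contrast, Clarkson's method \cite{Clarkson} needs only $O(\log n)$ sweeps if
it may collect $O(m\log^2n)$ columns. In the worst case, the size of the active
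sets that permits fast termination is thus governed by the number of samples,
even when the support has bounded size.

Earlier lower bounds are of three kinds. Those of the first kind restrict the
algorithm. Arjevani and Shamir \cite{AS} and, for data divided by features, Chen,
Luo and Zhang \cite{CLZ} require the iterates to lie in prescribed linear spans.
Braverman et al.\ \cite{BHSW} allow only matrix-vector queries, and the
memory-query tradeoffs in \cite{MSSV,MNS} concern first order oracles for
nonsmooth convex functions. Bounds of the second kind hold for all protocols but
concern exact computation. They include quadratic bounds for singularity testing
and linear systems \cite{SW,VWW}, where no sparse solution is promised, and the
bound $n^{\Omega(1/p)}$ of Assadi, Karpov and Zhang \cite{AKZ} for planar linear
programs, which gives nothing beyond logarithmically many rounds. The third kind
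is the closest to our work. Dagan, Kur and Shamir \cite{DKS} show that finding an
approximate null vector, and hence linear regression, takes quadratic memory in a
\emph{single} pass. Their solutions are dense. We know of no earlier bound that
forces polynomially many rounds on all protocols with subquadratic communication
when the solution has bounded support.

In our construction, the features form two groups, each close to a random
subspace of dimension $(m-1)/2$. The two subspaces have a common normal $u$, and
the optimal residual is essentially a multiple of $u$. Four planted columns stand
out in the direction $u$ and otherwise nearly cancel in pairs. A solver can find
them by learning $u$, or by searching for a cancelling pair among all the
columns. The first route is blocked by a multi-round bound for the null vector
problem, which we derive from the Busemann--Straus--Grinberg inequality. A direct
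sum argument blocks the second route and every combination of the two.

Several tools are borrowed. Random sections of the sphere were used in
communication complexity by Klartag and Regev \cite{KR}. We pass from an integral
inequality to an entropy inequality by the duality that Carlen and
Cordero-Erausquin \cite{CC} use for Brascamp--Lieb inequalities. The direct sum
step is modelled on the lower bounds for set disjointness \cite{Razborov,BJKS},
and the second moment estimate for Gaussian mixtures is standard in detection
theory \cite{IS}.

Section 2 defines the model and proves the bound for the null vector problem.
Section 3 constructs the Lasso problems, proves the main theorem and applies it
to {\sc Ssnal}. Section 4 gives the complementary upper bounds, and Section 5
lists what remains open.

\section{Preliminaries}
Logarithms are natural unless a base is shown. We write $a_j$ for the columns of
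$A$ and $A_S$ for the submatrix with columns in $S$. All solutions of
\eqref{eq:lasso} have the same residual $y^*=b-Ax^*$. A point $x$ with residual
$y$ is a solution if and only if $|a_j^Ty|\le\lambda$ for all $j$ and
$a_j^Ty=\lambda\,{\rm sign}(x_j)$ whenever $x_j\ne0$. It is strictly
complementary if $|a_j^Ty|<\lambda$ whenever $x_j=0$.

\begin{definition}[Protocol]\label{def:protocol}
Let $A=[A_1,A_2,A_3,A_4]$ be an integer matrix. Machine $i$ holds $A_i$, and all
machines know $b$, $\lambda$ and a shared random string. In a \emph{round},
machines $1,2,3,4$ in turn append a nonempty, self-delimiting message to a public
transcript. After the last round, machine $i$ outputs the block $x_i$ of a point
$x$. Messages and outputs are arbitrary functions of what the machine holds and
of the transcript so far. A \emph{$(p,C)$-protocol} uses at most $p$ rounds and
at most $C$ bits on every input.
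\end{definition}

A method that respects these budgets only on some inputs becomes a
$(p,C)$-protocol if it is stopped when a budget runs out. For a fixed random
string there are at most $2^C$ transcripts, and we may always assume $p\le C$.
Local computation and local storage, including vectors of length $n$, are free.

We write $\KL(Q\|P)$ for relative entropy and $I(\cdot\,;\cdot\,|\,\cdot)$ for
conditional mutual information. Besides the chain rule and Pinsker's inequality,
we use the Gibbs variational inequality
\begin{equation}\label{eq:gibbs}
 \E_Q\log g\le\KL(Q\|P)+\log\E_Pg
\end{equation}
for bounded measurable $g\ge0$. For a subspace $E\subseteq\R^m$, let $\mu_E$ be
the uniform probability measure on its unit sphere, and let $\mu=\mu_{\R^m}$. If
$\dim E=d$ and $v\in E$ is a unit vector, then \cite[Lemma 2.2]{Ball}
\begin{equation}\label{eq:cap}
 \mu_E\{u\mid|\inprod{u}{v}|>\delta\}\le2e^{-d\delta^2/2},\qquad 0<\delta<1 .
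\end{equation}
The next inequality is due to Busemann and Straus \cite{BS} and Grinberg
\cite{Grinberg}. See Gardner \cite{Gardner} for the version for Borel sets.

\begin{proposition}\label{prop:BSG}
Let $1\le d<m$, let $E$ be a uniformly distributed $d$-dimensional subspace of
$\R^m$, and let $B^d$ denote the unit ball of $\R^d$. Every bounded Borel set
$D\subset\R^m$ satisfies
\[
 \E\left[\left(\frac{\vol_d(D\cap E)}{\vol_d(B^d)}\right)^{m}\right]
 \le\left(\frac{\vol_m(D)}{\vol_m(B^m)}\right)^{d}.
\]
\end{proposition}

In the rest of this section, two parties each know a subspace containing a hidden
unit vector.

\begin{assumption}\label{ass:null}
Let $m/2\le d<m$. The vector $u$ has law $\mu$, and the random vectors $X$ and
$Y$ are conditionally independent given $u$. The vector $X$ determines a
uniformly distributed $d$-dimensional subspace $E(X)$, and the law of $u$ given
$X$ is $\mu_{E(X)}$. The same holds for $Y$.
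\end{assumption}

\begin{lemma}\label{lem:section}
Under Assumption {\rm\ref{ass:null}}, every random variable $\tau$ with finitely
many values satisfies
\[
 \frac dm\,I(u;\tau)\le I(u;\tau\,|\,X)+\frac1m\,I(X;\tau).
\]
\end{lemma}
\begin{proof}
Let $P$ be the law of $(u,X)$, and let $Q$ be its law given one value of $\tau$
of positive probability. The marginal $Q_u$ has a bounded Borel density $q$ with
respect to $\mu$. Put
\[
 Z(E)=\int q^{d/m}\,d\mu_E,\qquad
 D=\{\rho v\mid\norm{v}=1,\ 0\le\rho\le q(v)^{1/m}\}.
\]
In polar coordinates, $\vol_m(D)=\vol_m(B^m)$ and
$\vol_d(D\cap E)=Z(E)\vol_d(B^d)$. Hence $\E_P[Z(E(X))^m]\le1$ by Proposition
\ref{prop:BSG}. Apply \eqref{eq:gibbs} to $q^{d/m}$ conditionally on $X$, and
then to $Z(E(X))^m$. This gives
\begin{align*}
 \frac dm\,\KL(Q_u\|\mu)=\E_Q\log q(u)^{d/m}
 &\le\E_Q\,\KL(Q_{u|X}\|\mu_{E(X)})+\E_Q\log Z(E(X))\\
 &\le\E_Q\,\KL(Q_{u|X}\|\mu_{E(X)})+\frac1m\,\KL(Q_X\|P_X).
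\end{align*}
Averaging over the values of $\tau$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:null}
Suppose that Assumption {\rm\ref{ass:null}} holds. Let $\tau=(M_1,\dots,M_k)$,
where $M_l$ is a measurable function of $(X,M_1,\dots,M_{l-1})$ for odd $l$ and
of $(Y,M_1,\dots,M_{l-1})$ for even $l$. If $\tau$ takes at most $e^H$ values,
then
\[
 I(u;\tau\,|\,X)+I(u;\tau\,|\,Y)\le I(u;\tau)\le\frac{4kH}{m}.
\]
\end{theorem}
\begin{proof}
Let $\tau_l=(M_1,\dots,M_l)$, and put $I_l=I(u;\tau_l)$,
$I^X_l=I(u;\tau_l\,|\,X)$ and $I^Y_l=I(u;\tau_l\,|\,Y)$. All three vanish for
$l=0$. Since $d/m\ge1/2$ and $\tau_l$ has entropy at most $H$, Lemma
\ref{lem:section} gives
\begin{equation}\label{eq:static}
 I_l^X\ge\frac{I_l}{2}-\frac Hm,\qquad I_l^Y\ge\frac{I_l}{2}-\frac Hm .
\end{equation}

Let $l$ be odd; the even case is symmetric. Since $M_l$ is determined by
$(X,\tau_{l-1})$, we have $I_l^X=I_{l-1}^X$. The inputs that produce a given value
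of $\tau_{l-1}$ form a product set. Thus $X$ and $Y$ are independent given
$(u,\tau_{l-1})$, and $I(Y;M_l\,|\,u,\tau_{l-1})=0$. It follows that
\[
 I_l^Y-I_{l-1}^Y=I(u;M_l\,|\,Y,\tau_{l-1})\le I(u,Y;M_l\,|\,\tau_{l-1})
 =I(u;M_l\,|\,\tau_{l-1})=I_l-I_{l-1}.
\]
By induction, $I_l^X+I_l^Y\le I_l$ for all $l$, which is the first assertion.
Combining it with \eqref{eq:static}, we get for odd $l$
\[
 \frac{I_l}{2}\le I_l^X+\frac Hm=I_{l-1}^X+\frac Hm
 \le I_{l-1}-I_{l-1}^Y+\frac Hm\le\frac{I_{l-1}}{2}+\frac{2H}{m},
\]
and likewise for even $l$. Hence $I_l\le I_{l-1}+4H/m$ for every $l$.
\end{proof}

\begin{remark}
The exact coefficient $d/m$ in Lemma {\rm\ref{lem:section}} is essential. With a
fixed coefficient below $1/2$, the last recursion would allow $I_l$ to grow
geometrically, and the argument would stop after $O(\log m)$ messages.
\end{remark}

\section{A lower bound for Lasso problems with 4-sparse solutions}
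We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\alpha\ge1$ be an integer and let $\varepsilon\in(0,1)$. There is a constant
$c=c(\alpha,\varepsilon)\in(0,1)$ with the following property. For every odd
$m\ge1/c$ and every integer $N$ with $m\le N\le e^{cm}$, there is a distribution
$\cD$ on problems \eqref{eq:lasso} with $m$ rows and four blocks of $N$ columns
such that:
\begin{enumerate}
\item[{\rm(a)}] In every problem, $\lambda$ and the entries of $A$ and $b$ are
integers of absolute value at most $m^{160}$. Only $A$ is random.
\item[{\rm(b)}] Every problem has a unique solution. Its support $S$ has four
elements, the condition number of $A_S$ is at most $m^{33}$, and
$|a_j^Ty^*|\le\lambda/4$ for all $j\notin S$.
\item[{\rm(c)}] If $pC\le cm^2$ and $C\le N^{1-\varepsilon}$, then the output of
any $(p,C)$-protocol on a problem drawn from $\cD$ satisfies
$f(x)\le\alpha f^*$ with probability at most $1/10$.
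\end{enumerate}
\end{theorem}

We have not tried to reduce the exponents in (a) and (b). Throughout the proof,
\begin{equation}\label{eq:param}
 \ell=\frac{m-1}{2},\qquad L=m^5,\qquad \kappa=20\alpha\sqrt{\log N},\qquad
 \delta=\frac{\varepsilon}{1600\alpha^2}.
\end{equation}
The constant $c$ will be small in terms of $\alpha$ and $\varepsilon$, so $m$ and
$N$ are large. In particular, we require $400\alpha^2c\le\delta^2/8$. Then
\begin{equation}\label{eq:kappa}
 \kappa^2\le\delta^2m/8\le m,\qquad e^{\delta\kappa^2}=N^{\varepsilon/4}.
\end{equation}

\subsection{The hard problems}
We take $\lambda=1$ and $b=(m,0,\dots,0)^T$, and the entries of $A$ will be
multiples of $m^{-80}$. Multiplying $A$ and $b$ by $m^{80}$ and $\lambda$ by
$m^{160}$ gives integer data and only multiplies $f$ by a constant, so we
suppress this scaling. Columns are indexed by pairs $(i,j)$ with $1\le i\le4$ and
$1\le j\le N$. Each random draw below is independent of the earlier ones, apart
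from the dependence shown.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Construction: a reference matrix and a planted matrix.}
\begin{description}
\item[Step 1.] Draw $u\sim\mu$ and put $\hat u={\rm sign}(u_1)\,u$. Draw
$F,F'\in\R^{m\times\ell}$ with independent $N(0,I-uu^T)$ columns. Put
$F_1=F_2=F$ and $F_3=F_4=F'$.
\item[Step 2.] Draw \emph{seeds} $\zeta_{ij}=(g_{ij},h_{ij})$ from the standard
Gaussian measure $\gamma$ on $\R^\ell\times\R^m$. The \emph{reference matrix}
has the columns $LF_ig_{ij}+h_{ij}$, with every entry rounded to a nearest
multiple of $m^{-80}$.
\item[Step 3.] Draw $t\sim N(\kappa,1)$. Let $\cG$ be the event that
$1/m\le|u_1|\le1/2$, that $\kappa/2\le t\le2\kappa$, and that the $m-1$ singular
values of $[F,F']$ lie in $[m^{-2},3\sqrt m]$. On $\cG$, define $\beta$, $\theta$
and $\xi,\xi'\in\R^\ell$ by
\begin{equation}\label{eq:xi}
 \beta=\inprod{b}{\hat u},\qquad\theta=\frac{\beta-1/t}{4t},\qquad
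 2L\theta\,(F\xi+F'\xi')=b-\beta\hat u .
\end{equation}
Outside $\cG$, put $\xi=\xi'=0$.
\item[Step 4.] Draw $g,g'\sim N(0,I_\ell)$ and $z,z'\sim N(0,I-uu^T)$, and put
\begin{align*}
 \hat\zeta_1&=(\xi+g,\ t\hat u+z),&\hat\zeta_3&=(\xi'+g',\ t\hat u+z'),\\
 \hat\zeta_2&=(\xi-g,\ t\hat u-z),&\hat\zeta_4&=(\xi'-g',\ t\hat u-z').
\end{align*}
Draw $J$ uniformly from $\{1,\dots,N\}$. The \emph{planted matrix} is formed as
in Step 2, with $\zeta_{iJ}$ replaced by $\hat\zeta_i$ for $i=1,\dots,4$.
\end{description}
}}

\medskip
On $\cG$ the range of $[F,F']$ is $u^\perp$, which contains $b-\beta\hat u$. We
also have $1\le\beta\le m/2$ and $10\alpha\le t\le2\sqrt m$. Therefore
\eqref{eq:xi} determines $\xi$ and $\xi'$, and
\begin{equation}\label{eq:small}
 \frac1{10\sqrt m}\le\theta\le\frac m{80},\qquad
 \norm{(\xi,\xi')}\le\frac{m^2\norm{b}}{2L\theta}\le5m^{-3/2}\le\frac1m .
\end{equation}
The bound $\norm{(\xi,\xi')}\le1/m$ holds outside $\cG$ as well.

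Call $j$ \emph{heavy} in block $i$ of a point $x$ if
$|x_{ij}|>\norm{x_i}_1/(4\alpha)$. Each block has fewer than $4\alpha$ heavy
indices.

\begin{proposition}\label{prop:instance}
With probability at least $1/2$, the problem with the planted matrix $A$ has the
following properties. The entries of $A$ are at most $2m^7$ in absolute value,
statement {\rm(b)} of Theorem {\rm\ref{thm:main}} holds with
$S=\{(i,J)\mid1\le i\le4\}$, and $J$ is heavy in some block of every $x$ with
$f(x)\le\alpha f^*$.
\end{proposition}
\begin{proof}
Let $A^\circ$ be the planted matrix before rounding. Its columns in $S$ are
$v\pm e$ and $v'\pm e'$, where
\[
 v=LF\xi+t\hat u,\quad v'=LF'\xi'+t\hat u,\quad e=LFg+z,\quad e'=LF'g'+z'.
\]

{\bf Step I: typical events.} Each of the following events has probability
tending to one as $m\to\infty$, uniformly in $N$. We assume from now on that all
of them occur.

The first is $\cG$. Indeed, $\sqrt m\,u_1$ converges in law to $N(0,1)$, and
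$\kappa\to\infty$. In an orthonormal basis of $u^\perp$, the matrix $[F,F']$ is a
square standard Gaussian matrix. Its norm exceeds $3\sqrt m$ with probability at
most $e^{-m/2}$. If its least singular value is below $m^{-2}$, then some column
is within $m^{-3/2}$ of the span of the others. Each such distance has the law of
$|N(0,1)|$, so this has probability at most $m^{-1/2}$.

The second is that $|\inprod{u}{h_{ij}}|\le2\sqrt{\log N}$ for all $i,j$, and
that all of $g_{ij},h_{ij},g,g',z,z'$ have norm at most $3\sqrt m$. By Gaussian
tail bounds it fails with probability at most $8/N+(8N+4)e^{-2m}$. Together with
$\cG$, it implies that all columns of $A^\circ$ have norm at most $m^7$.

The third is that $e$ has distance at least $1$ from ${\rm span}(v,v')$ and $e'$
has distance at least $1$ from ${\rm span}(v,v',e)$. Condition on all draws other
than $z$, respectively $z'$, and project onto the orthogonal complement of $u$
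and of the span in question. The result is a shifted standard Gaussian vector in
dimension at least $m-4$. Its norm is below $1$ with probability at most
$0.8^{m-4}$.

{\bf Step II: the solution before rounding.} Let $x^\circ$ equal $\theta$ on $S$
and zero elsewhere. By \eqref{eq:xi},
\[
 y^\circ:=b-A^\circ x^\circ=b-2L\theta(F\xi+F'\xi')-4\theta t\hat u=\hat u/t .
\]
Since $F_i^Tu=0$, we obtain
\begin{equation}\label{eq:kkt}
 \inprod{a^\circ_{iJ}}{y^\circ}=1,\qquad
 |\inprod{a^\circ_{ij}}{y^\circ}|=\frac{|\inprod{u}{h_{ij}}|}{t}\le\frac1{5\alpha}
 \quad(j\ne J).
\end{equation}
We next bound the least singular value of $A_S^\circ$. We have
$\norm{b-\beta\hat u}\ge m/2$, so \eqref{eq:xi} and \eqref{eq:small} give
$L\norm{(\xi,\xi')}\ge m^{-1/2}$. Hence
$\norm{v-v'}=L\norm{F\xi-F'\xi'}\ge m^{-3}$. The vector $v-v'$ lies in $u^\perp$,
and $v$ has distance $t\ge2$ from $u^\perp$. The four-dimensional volume spanned
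by the columns of $A_S^\circ$ is four times that spanned by $v-v',v,e,e'$, so it
is at least $8m^{-3}$. This volume is the product of the singular values, and
$\norm{A_S^\circ}\le2m^7$. The least singular value is thus at least $m^{-24}$.

{\bf Step III: rounding.} The columns of $\Delta=A-A^\circ$ have norm at most
$m^{-79}$. Hence the singular values of $A_S$ lie in $[m^{-25},3m^7]$. Let
${\bf1}=(1,1,1,1)^T$, let $x^*$ be the vector supported on $S$ with
$A_S^T(b-A_Sx_S^*)={\bf1}$, and put $y^*=b-Ax^*$. By \eqref{eq:kkt},
\[
 A_S^TA_S(x_S^*-x_S^\circ)=\Delta_S^Ty^\circ-A_S^T\Delta_Sx_S^\circ .
\]
As $\norm{y^\circ}\le1$ and $\norm{x^\circ}\le m$, the right-hand side has norm
at most $m^{-70}$. We get, in turn,
\[
 \norm{x^*-x^\circ}\le m^{-20},\qquad\norm{y^*-y^\circ}\le m^{-12},\qquad
 |\inprod{a_{ij}}{y^*}-\inprod{a_{ij}^\circ}{y^\circ}|\le m^{-4}\ \text{ for all }i,j.
\]
Thus $x_S^*>0$ by \eqref{eq:small}, and $|\inprod{a_{ij}}{y^*}|\le1/(4\alpha)$
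for $j\ne J$. So $x^*$ is a solution. Every solution has residual $y^*$ and is
therefore supported in $S$. Since $A_S$ is injective, $x^*$ is the only solution.

{\bf Step IV: approximate solutions.} We have
$\inprod{b}{y^\circ}\ge1/t\ge1/(2\sqrt m)$ and
$\norm{y^\circ}^2=t^{-2}\le\inprod{b}{y^\circ}/(10\alpha)$. By Step III,
$0<\norm{y^*}^2\le\inprod{b}{y^*}/(4\alpha)$. The optimality conditions also give
$f^*=\inprod{b}{y^*}-\frac12\norm{y^*}^2$.

Suppose that $J$ is heavy in no block of $x$. Then
$\norm{x_S}_1\le\norm{x}_1/(4\alpha)$, and so
$\inprod{y^*}{Ax}\le\norm{x}_1/(2\alpha)$. Consequently,
\begin{align*}
 f(x)&\ge\inprod{2\alpha y^*}{b-Ax}-\frac12\norm{2\alpha y^*}^2+\norm{x}_1\\
 &\ge2\alpha\inprod{b}{y^*}-2\alpha^2\norm{y^*}^2
 \ge\frac{3\alpha}{2}\inprod{b}{y^*}>\alpha f^*.\qedhere
\end{align*}
\end{proof}

\subsection{Hiding the planted index}
A machine that knew $u$ would recognize its planted column at once. The next
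lemma says that as long as $u$ is poorly known, an event that is very rare for
ordinary seeds is also rare for shifted ones. Let $\gamma_u$ be the Gaussian
measure on $\R^\ell\times\R^m$ with mean $(0,\kappa\hat u)$ and identity
covariance. We write $\gamma(\varphi)$ for $\int\varphi\,d\gamma$.

\begin{lemma}\label{lem:mixture}
Let $E\subseteq\R^m$ be a subspace of dimension at least $m/2$. Let $\nu$ be a
measure of total mass at most one whose density with respect to $\mu_E$ is at
most $e^{\delta^2m/8}$. Then every measurable
$\varphi:\R^\ell\times\R^m\to[0,1]$ satisfies
\[
 \int\gamma_u(\varphi)\,d\nu(u)\le\big(3N^{\varepsilon/4}\,\gamma(\varphi)\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The left-hand side equals $\gamma(\varphi\Lambda)$, where
$\Lambda(g,h)=\int\exp(\kappa\inprod{\hat u}{h}-\kappa^2/2)\,d\nu(u)$. A Gaussian
integration gives
\[
 \gamma(\Lambda^2)=\iint e^{\kappa^2\inprod{\hat u}{\hat u'}}\,d\nu(u)\,d\nu(u').
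\]
Split this integral according to whether $|\inprod{u}{u'}|\le\delta$. By
\eqref{eq:cap} and \eqref{eq:kappa},
\[
 \gamma(\Lambda^2)\le e^{\delta\kappa^2}
 +e^{\kappa^2}\cdot e^{\delta^2m/8}\cdot2e^{-\delta^2m/4}\le N^{\varepsilon/4}+2 .
\]
The lemma follows from the Cauchy--Schwarz inequality and $\varphi^2\le\varphi$.
\end{proof}

\begin{proposition}\label{prop:hide}
Let $pC\le cm^2$ and $C\le N^{1-\varepsilon}$. If a $(p,C)$-protocol is run on
the planted matrix, then $J$ is heavy in some block of its output with
probability at most $1/20$.
\end{proposition}
\begin{proof}
It suffices to treat a fixed random string. Add one round in which every machine
announces the heavy indices of its output block. The extended protocol has at
most $e^H$ transcripts, where $H=C+16\alpha\log N$. Since $p\le C$, we have
$p\le m$, and therefore
\begin{equation}\label{eq:H}
 H\le2N^{1-\varepsilon},\qquad pH\le17\alpha cm^2 .
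\end{equation}
Let $\tau$ and $\hat\tau$ be the transcripts on the reference matrix and on the
planted matrix. The index $J$ is independent of $\tau$, so $\tau$ announces $J$
with probability at most $16\alpha/N$. We show that the probability for
$\hat\tau$ is not much larger.

{\bf Step I: comparing the transcripts.} Put $\omega=(u,F,F',t)$. Given $\omega$,
the seeds that produce a particular transcript $T$ form a product set
$R_1\times\dots\times R_4$. Here $R_i$ is a set of lists
$(\zeta_{i1},\dots,\zeta_{iN})$, and it depends only on $T$ and $F_i$. Thus
$\PP(\tau=T\,|\,\omega)=\prod_i\gamma^N(R_i)$. When this is positive, define
\[
 \pi_{ij}(\zeta)=\frac{\gamma^{N-1}(\text{the section of $R_i$ at }\zeta_{ij}=\zeta)}
 {\gamma^N(R_i)},\qquad\varphi_{ij}=\max\{1-\pi_{ij},0\}.
\]
These functions depend only on $T$ and $F_i$, and $\pi_{ij}$ is the
$\gamma$-density of $\zeta_{ij}$ given $F_i$ and $\tau=T$. Since
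$\prod_i\pi_{iJ}\ge\prod_i(1-\varphi_{iJ})\ge1-\sum_i\varphi_{iJ}$, we have
\begin{align*}
 \PP(\hat\tau=T\,|\,\omega,J,\hat\zeta_1,\dots,\hat\zeta_4)
 &=\PP(\tau=T\,|\,\omega)\prod_{i=1}^4\pi_{iJ}(\hat\zeta_i)\\
 &\ge\PP(\tau=T\,|\,\omega)\Big(1-\sum_{i=1}^4\varphi_{iJ}(\hat\zeta_i)\Big).
\end{align*}
The last expression involves the planted seeds one at a time, so their mutual
dependence no longer matters. From now on, $\varphi_{ij}$ is formed with
$T=\tau$. Given $\omega$, the transcript $\tau$ is independent of $J$ and the
planted seeds. Summing over all $T$ that do not announce $J$ and taking
expectations, we obtain
\begin{equation}\label{eq:compare}
 \PP(\hat\tau\text{ announces }J)\le\frac{16\alpha}{N}
 +\sum_{i=1}^4\E\,\varphi_{iJ}(\hat\zeta_i).
\end{equation}

{\bf Step II: the information about one seed.} Fix $i$. The seeds
$\zeta_{i1},\dots,\zeta_{iN}$ are independent of each other and of $F_i$. Hence
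$\sum_jI(\zeta_{ij};\tau\,|\,F_i)\le H$. The number $\gamma(\varphi_{ij})$ is the
total variation distance between $\gamma$ and the law of $\zeta_{ij}$ given
$(\tau,F_i)$. The inequalities of Pinsker and Jensen, with \eqref{eq:H}, give
\begin{equation}\label{eq:seed}
 \E\,\gamma(\varphi_{iJ})\le\sqrt{H/(2N)}\le N^{-\varepsilon/2}.
\end{equation}

{\bf Step III: the information about $u$.} Let $X$ consist of $F$ and the seeds
$\zeta_{ij}$ with $i\le2$, and let $Y$ consist of $F'$ and the seeds $\zeta_{ij}$
with $i\ge3$. They are independent given $u$. By rotation invariance, $u$ and the
columns of $F(F^TF)^{-1/2}$ form a uniformly random orthonormal frame that is
independent of $F^TF$. The same is true of $F'$. So Assumption \ref{ass:null}
holds with $d=(m+1)/2$ and the subspaces $\ker F^T$ and $\ker F'^T$.

Each round of $\tau$ consists of one message computed from $X$ and one computed
from $Y$; we pad with constant messages if the protocol stops early. The seeds
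are independent of $(u,F)$, so $I(u;\tau\,|\,F)\le I(u;\tau\,|\,X)$, and
similarly for $F'$. Theorem \ref{thm:null} with $k=2(p+1)\le4p$ and
\eqref{eq:H} yield
\[
 I(u;\tau\,|\,F_i)\le16pH/m\le272\alpha cm .
\]
Let $q$ be the density of $u$ given $(\tau,F_i)$ with respect to the uniform
measure on the unit sphere of $\ker F_i^T$. Then $\E\log q(u)=I(u;\tau\,|\,F_i)$.
The negative part of $\log q(u)$ has mean at most $1$, because $-q\log q\le1$.
By Markov's inequality,
\begin{equation}\label{eq:spread}
 \PP\big(q(u)>e^{\delta^2m/8}\big)\le\frac{8(272\alpha c+1/m)}{\delta^2}.
\end{equation}

{\bf Step IV: combining the estimates.} Deleting $\xi$ or $\xi'$ from
$\hat\zeta_i$ changes its law given $(\omega,J,\tau)$ by at most $1/m$ in total
variation, since $\norm{(\xi,\xi')}\le1/m$. The variable $t\sim N(\kappa,1)$ is
independent of $(u,F,F',J,\tau)$. Given these five variables, the modified seed
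therefore has law $\gamma_u$. Hence
\[
 \E\,\varphi_{iJ}(\hat\zeta_i)\le\frac1m+\E\,\gamma_u(\varphi_{iJ}).
\]
Now condition on $(\tau,F_i,J)$. This fixes $\varphi_{iJ}$, and $u$ has density
$q$ because $J$ is independent of $(u,\tau,F_i)$. Apply Lemma \ref{lem:mixture}
to the part of this law on which $q\le e^{\delta^2m/8}$, and bound the remaining
part by \eqref{eq:spread}. With \eqref{eq:seed} and Jensen's inequality, we get
\[
 \E\,\varphi_{iJ}(\hat\zeta_i)\le\frac1m+\frac{8(272\alpha c+1/m)}{\delta^2}
 +\sqrt3\,N^{-\varepsilon/8}.
\]
Recall that $N\ge m\ge1/c$ and that $\delta$ does not depend on $c$. For small
$c$, both this bound and $16\alpha/N$ are at most $1/100$. The proposition now
follows from \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{thm:main}}]
Let $\cD$ be the law of the planted problem, scaled to integer data and
conditioned on the conclusions of Proposition \ref{prop:instance}. Then (a) and
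(b) hold. If a protocol outputs $x$ with $f(x)\le\alpha f^*$ on such a problem,
then $J$ is heavy in some block of $x$. By Propositions \ref{prop:instance} and
\ref{prop:hide}, this has conditional probability at most $(1/20)/(1/2)=1/10$.
\end{proof}

\subsection{Consequences for {\sc Ssnal}}
For wide matrices, the condition $C\le N^{1-\varepsilon}$ is redundant, and we
obtain \eqref{eq:tradeoff}.

\begin{corollary}\label{cor:wide}
Fix an integer $\alpha\ge1$ and $\epsilon>0$. For all large $m$ and all
$n\ge m^{2+\epsilon}$, there is a distribution on $m\times n$ problems that
satisfies {\rm(a)} and {\rm(b)} of Theorem {\rm\ref{thm:main}} and has the
following property. Every $(p,C)$-protocol that reaches $f(x)\le\alpha f^*$ with
probability above $1/10$ has $pC=\Omega(m^2)$.
\end{corollary}
\begin{proof}
Take $N=\lfloor m^{2+\epsilon}/4\rfloor$ and choose $\varepsilon$ with
$(2+\epsilon)(1-\varepsilon)>2$, so that $N^{1-\varepsilon}\ge m^2$ for large
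$m$. Apply Theorem \ref{thm:main} with $m$ or $m-1$ rows, whichever is odd, and
pad the data with zeros.
\end{proof}

An algorithm that makes $p$ passes over the columns in their given order, with
$M$ bits of memory, yields a $(p,4pM)$-protocol. It therefore needs
$p^2M=\Omega(m^2)$.

Now consider {\sc Ssnal}, started from a point that does not depend on $A$ and
run with words of $w\ge\log_2n$ bits that are long enough to hold the data. All
machines keep $y$, and machine $i$ keeps its own block of every vector of length
$n$. Products with $A^T$, the proximal mapping and the multiplier update are
then local. A product with $A$, a value of \eqref{eq:psi} and a norm in a
stopping test are sums over the blocks. Each takes one round and $O(m)$ words.
In particular, this covers a conjugate gradient step for \eqref{eq:newton}. To
solve \eqref{eq:newton} directly, the machines announce $\cJ$ and those active
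columns that have not been sent before.

Let $p$ be the total number of outer iterations, Newton steps, conjugate gradient
steps and line search trials. Let $K$ be the number of distinct columns that ever
enter a direct solve. The run is then a protocol with $O(p)$ rounds and
$O(w(pm+Km+pK))$ bits, which is $O(wm(p+K))$ if $K\le m$. The rules for the
penalty, the step length and the termination of subproblems may be arbitrary and
randomized, provided that they use only quantities computed in this way.
Corollary \ref{cor:wide} gives the following statement.

\begin{corollary}\label{cor:ssnal}
In the setting of Corollary {\rm\ref{cor:wide}}, there is a constant $c'>0$,
independent of $m$, $n$ and $w$, such that {\sc Ssnal} in $w$-bit arithmetic
reaches $f(x)\le\alpha f^*$ within budgets $p$ and $K$ with probability at most
$1/10$ whenever
\[
 p\,(p+K)\le c'm/w .
\]
In particular, if $r\ge1$ and $2p^2r\le c'm/w$, then the probability of reaching
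this accuracy within $p$ steps and with all active sets of size at most $r$ is at
most $1/10$.
\end{corollary}

The same count applies to a working set method that alternates sweeps with
arbitrary computations on the columns it has selected.

\begin{remark}
These are bounds on communication, not on running time with random access. A
method that may compare the columns of different blocks one by one can simply
look for the cancelling pair. Also, the hard designs are ill conditioned,
although only polynomially so. Nothing is claimed for designs with a restricted
isometry property, and no theorem of {\rm\cite{LST}} is contradicted.
\end{remark}

\section{Sharpness of the lower bound}
Theorem \ref{thm:main} says that a successful protocol needs
$C>\min\{cm^2/p,\,N^{1-\varepsilon}\}$. Two known techniques show that both terms
are nearly optimal when $p$ is polylogarithmic. The first is Clarkson's
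reweighting method \cite{Clarkson,AKZ}, analyzed by the sampling lemma of
G\"artner and Welzl \cite{GW}. The second is sketching \cite{Sarlos}. We include
the short adaptations to \eqref{eq:lasso}.

\begin{proposition}\label{prop:upper}
Suppose that $n\ge2$, that \eqref{eq:lasso} has a solution with at most $s$
nonzero entries for a known $s\ge1$, and that the data are $w$-bit integers with
$w\ge\log_2(mn)$.
\begin{enumerate}
\item[{\rm(a)}] An exact solution can be found in $p=s\lceil\log_2n\rceil$ rounds
by sending at most $2p^2m$ columns in expectation.
\item[{\rm(b)}] With probability at least $9/10$, a point with $f(x)\le3f^*$ can
be found in one round with $O(snw\log n)$ bits.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) For an index set $W$, let $y(W)$ be the optimal residual of \eqref{eq:lasso}
restricted to the columns in $W$. Say that $j$ violates $W$ if
$|a_j^Ty(W)|>\lambda$. Start with $W=\emptyset$ and $q_j=1/n$ for all $j$. In each
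round, replace $q_j$ by $\min\{1,2q_j\}$ for every violator $j$. Then send each
column $j$ independently with probability $q_j$, and add the sent indices to $W$.
After $p$ rounds, output a solution of the problem restricted to $W$.

Let $S$ be the support of an $s$-sparse solution. If no index in $S$ violates
$W$, then a restricted solution for $W$ is also optimal for $W\cup S$, so it
solves \eqref{eq:lasso}. An index belongs to $W$ after at most
$\lceil\log_2n\rceil$ violations, and it never violates again. Hence $p$ rounds
suffice.

To count the columns, condition on $W$ and $q$ just before a sample $Z$ is drawn.
Let $V_j$ be the event that $j$ violates $W\cup(Z\setminus\{j\})$. It is
independent of the event $j\in Z$, and it occurs whenever $j$ violates $W\cup Z$.
The expected increase of $\sum_jq_j$ in the next round is therefore at most
\[
 \sum_jq_j\PP(V_j)=\E\,|\{j\in Z\mid V_j\text{ occurs}\}|\le m .
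\]
For the last inequality, note that the problem restricted to $W\cup Z$ has a
solution with at most $m$ nonzero entries, and deleting an index outside its
support does not change the residual. In the first round, the increase is at most
$1$. So round $k$ sends at most $1+km$ columns in expectation, and the total is at
most $2p^2m$.

(b) Let $\Pi\in\{\pm1\}^{k\times m}$ have independent uniform entries. For a
fixed subspace of dimension at most $s+1$, the inequalities
$\frac12\norm{v}^2\le\norm{\Pi v}^2/k\le\frac32\norm{v}^2$ hold on the whole
subspace except with probability $e^{O(s)-\Omega(k)}$ \cite{Achlioptas,Sarlos}.
For a suitable $k=O(s\log n)$, with probability at least $9/10$ they hold on all
subspaces spanned by $b$ and $s$ columns. The machines send $\Pi A$. Each then
computes the same minimizer $x$ of
$\tilde f(x)=\norm{\Pi(Ax-b)}^2/(2k)+\lambda\norm{x}_1$ over the $s$-sparse
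vectors. If $x^*$ is an $s$-sparse solution of \eqref{eq:lasso}, then
$f(x)\le2\tilde f(x)\le2\tilde f(x^*)\le3f^*$.
\end{proof}

Let $n\ge4m$ be polynomial in $m$, let $w=O(\log m)$ be large enough for the data
in Theorem \ref{thm:main}, and allow a polylogarithmic number of rounds, at least
$4\lceil\log_2n\rceil$. Theorem \ref{thm:main} and Proposition \ref{prop:upper}
together show that reaching $f(x)\le3f^*$ on problems with a 4-sparse solution
takes $\min\{n,m^2\}^{1\pm o(1)}$ bits in the worst case.

\section{Conclusion}
We have shown that a unique, strictly complementary solution with four nonzero
entries does not ensure that second order sparsity can be exploited. On
sufficiently wide designs and with words of polylogarithmic length, a method that
combines sweeps with computations on selected columns must either select
$m^{1-o(1)}$ columns or take polynomially many steps. A guarantee of few steps and
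small active sets for {\sc Ssnal} or for sieving must therefore use further
properties of the design.

Two questions remain. First, we do not know whether the factor $p$ in
\eqref{eq:tradeoff} can be removed. This would improve $p^2r=\Omega(m/w)$ to
$pr=\Omega(m/w)$. Second, our construction uses two cancelling pairs, and it does
not settle the case of solutions with two or three nonzero entries.

\end{document}
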